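# Long Wolfe steps accelerate the three-term RMIL method in narrow valleys

Claude

*Autonomous unpublished manuscript*

**Abstract** The TTRMIL and TTMRMIL conjugate gradient methods of Liu, Feng and Zou coincide under the exact line search. We ask how they behave when every step is taken at the far end of the Wolfe interval, where the objective hardly decreases. Let the objective be smooth and possibly nonconvex, with curvature close to $L$ on a fixed subspace and at most $M\ll L$ on its orthogonal complement. Let the initial gradient have its larger component in that subspace. For the sufficient decrease parameter $\sqrt{M/L}$, and under a Polyak–Łojasiewicz inequality with constant $\mu\le M$, we prove that TTRMIL reaches relative accuracy $\varepsilon$ in $O(\mu^{-1}\sqrt{LM}\log(L/(\mu\varepsilon)))$ iterations, without restarts. The spectral gap is not needed locally. If the Hessian at the minimizer of a strongly convex function has simple extreme eigenvalues and a large condition number $\kappa$, a suitable parameter gives the convergence factor $1-\kappa^{-1/2}+O(\kappa^{-1})$ on an open set of starting points. With the same step rule and any small parameter, TTMRMIL can need order $\kappa$ iterations on a quadratic in two variables.

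**Keywords** Three-term conjugate gradient method · Wolfe line search · Over-relaxation · Acceleration · Iteration complexity

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A conjugate gradient method minimizes $f$ through iterates $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. Rivaie et al. [1,2] introduced the parameters

$$\beta_{k+1}^{RMIL}=\frac{g_{k+1}^Ty_k}{\|d_k\|^2},\qquad \beta_{k+1}^{MRMIL}=\frac{g_{k+1}^T(y_k-d_k)}{\|d_k\|^2}.\tag{1.1}$$

Following a construction of Zhang et al. [3], Liu, Feng and Zou [4] added a third term:

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k+\theta_{k+1}y_k,\qquad \theta_{k+1}=-\frac{g_{k+1}^Td_k}{\|d_k\|^2}.\tag{1.2}$$

The two choices in (1.1) give the TTRMIL and TTMRMIL methods. Their global convergence is proved in [4] under the standard Wolfe conditions

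$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\rho<\sigma<1.\tag{1.3}$$

Descent and global convergence have since been established for other three-term RMIL methods, for example in [5].

Such results do not show that a method is faster than steepest descent. Indeed, Das Gupta et al. [6] found that the worst-case behavior of the Polak–Ribière–Polyak and Fletcher–Reeves methods is similar to that of steepest descent, or worse. Karimi and Vavasis [7] obtained an accelerated bound by switching to Nesterov's method when progress is slow. For nonconvex functions with an $L$-Lipschitz gradient and curvature at least $-M$, such as quadratic penalty functions, the accelerated proximal point method of Kong et al. [8] finds an $\varepsilon$-stationary point in

$$O\left(\frac{\sqrt{LM}\,(f(x_0)-f^*)}{\varepsilon^2}+\sqrt{\frac LM}\log\frac LM\right)\tag{1.4}$$

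iterations, where $f^*=\inf f$. We know of no published bound with this dependence on $L$ for a method of RMIL type.

The third term in (1.2) and the difference between the two parameters in (1.1) both vanish under the exact line search. It is therefore natural to ask what they do when the search is as inexact as (1.3) permits: *how fast are the two methods with the longest Wolfe step?* On a quadratic this step is $2(1-\rho)$ times the exact one. The decrease guaranteed in [4] is proportional to $\rho$, which suggests that a small $\rho$ should be harmful.

We show that it can accelerate TTRMIL.

- Theorem 3.1 treats straight valleys, with curvature close to $L$ across the valley and at most $M\ll L$ along it. The initial gradient must have its larger component across the valley. For $\rho=\sqrt{M/L}$, TTRMIL attains the bound (1.4) for the gradient component along the valley. It also attains the corresponding linear rate for $f$ under a Polyak–Łojasiewicz inequality.
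- Theorem 4.1 allows any spectrum between two simple extreme eigenvalues. For small $\rho$ that is not below a fixed multiple of $\kappa^{-1/2}$, it determines the convergence factor on an open set of starting points.
- Theorem 5.1 gives a quadratic on which TTRMIL is accelerated and TTMRMIL is not.

Over-relaxation by a factor near two goes back to Young's analysis of SOR [9]. Relaxed steepest descent was studied by Raydan and Svaiter [10], and De Asmundis et al. [11] showed that doubled Cauchy steps align the gradient with the stiffest eigenvector. In our setting the long steps store the lost height as an oscillation across the valley, and (1.2) turns its amplitude into speed along the valley. This resembles the energy-conserving descent of De Luca and Silverstein [12], where conservation is imposed by design.

Section 2 states the algorithm. Section 3 proves the complexity bounds, Sect. 4 computes the local rate, and Sect. 5 compares the two methods.

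## 2 Algorithm

For a step-length $\alpha_k>0$ put

$$\rho_k=\frac{f(x_k)-f(x_k+\alpha_kd_k)}{-\alpha_kg_k^Td_k}.\tag{2.1}$$

We call the step *long* if $\rho\le\rho_k\le2\rho$, which is a condition of Goldstein type, and *longest* if $\rho_k=\rho$.

**Algorithm 2.1**

Step 0: Choose $\rho\in(0,1/4)$ and $x_0\in R^n$. Put $d_0=-g_0$ and $k=0$.

Step 1: Terminate if $g_k=0$.

Step 2: Find a long step $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: Form $d_{k+1}$ from (1.2) with $\beta_{k+1}=\beta_{k+1}^{RMIL}$.

Step 4: Increase $k$ by one and return to Step 1.

**Remark 2.1** In all cases below, $f$ is strongly convex on the search ray. The quotient (2.1) then decreases strictly from $1$ to $-\infty$ as $\alpha_k$ grows, so long steps exist. Convexity gives $g_{k+1}^Td_k\ge\rho_kg_k^Td_k$. Hence a long step satisfies (1.3) for every $\sigma\in[2\rho,1)$, and the longest step is the largest solution of (1.3). Thus Algorithm 2.1 is an instance of the TTRMIL method of [4].

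As observed in [4], its directions satisfy

$$g_k^Td_k=-\|g_k\|^2.\tag{2.2}$$

Multiplying $f$ by a positive constant does not change the admissible sequences $\{x_k\}$.

## 3 Convergence analysis

Let $P$ be the orthogonal projector onto a subspace $V$, and let $Q=I-P$. The algorithm does not know $V$. The number $\eta>0$ below is a sufficiently small absolute constant.

**Assumption 3.1** The function $f$ is bounded below, and there are $L,M>0$ such that for all $x,y\in R^n$,

$$\|P(g(x)-g(y))-LP(x-y)\|\le\eta L\|x-y\|,\qquad\|Q(g(x)-g(y))\|\le M\|x-y\|.\tag{3.1}$$

**Assumption 3.2** We have $g_0\ne0$, $\|Qg_0\|\le\|Pg_0\|$ and $M/(\eta L)\le\rho\le\eta$.

Condition (3.1) holds for every quadratic with spectrum in $[0,M]\cup[(1-\eta)L,(1+\eta)L]$. It also holds for the penalty function $\varphi(x)+\frac L2\|Bx-h\|^2$ if $\nabla\varphi$ is $M$-Lipschitz, $M\le\eta L/2$ and $\|BB^T-I\|\le\eta/2$. In this example $\varphi$ need not be convex, and the condition on $g_0$ holds at any infeasible $x_0$ once $L$ is large.

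In the lemmas and proofs of this section we scale $f$ so that $L=1$. Then $M\le\eta\rho\le\eta^2$. The letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants, independent of $n$ and $\eta$.

For a pair $(g,d)$ with $g^Td=-\|g\|^2$, write

$$a=Pg,\qquad b=Qg,\qquad v=-Pd,\qquad w=Qd.$$

If $a^Tv>0$, define

$$u=\frac{\|b\|}{\|a\|},\qquad m=1-\frac{a^Tv}{\|a\|^2},\qquad t=\frac{\|w\|}{\|a\|},\qquad s=\frac{\|a\wedge v\|}{a^Tv},$$

where $\|a\wedge v\|^2=\|a\|^2\|v\|^2-(a^Tv)^2$. We call $(u,m,t)$ the *state* of the pair. Since $-b^Tw=(m+u^2)\|a\|^2$, every state satisfies $u,t\ge0$ and $|m+u^2|\le ut$. Let $\mathcal R$ be the compact set of triples that satisfy these conditions and

$$u\le2,\qquad -u-0.1\le m\le0.95,\qquad t\le3000.\tag{3.2}$$

Each point of $\mathcal R$ is the state of a pair with $s=0$ in $R^3$.

We first study the *model step*, which corresponds to $\eta=M=\rho=0$:

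$$\alpha=\frac{2\|g\|^2}{\|v\|^2},\qquad y=-\alpha v,\qquad g'=g+y,$$

with $\beta$, $\theta$ and $d'$ given by the TTRMIL formulas. Suppose that $s=0$ and $\|a\|=1$, so that $v=(1-m)a$. Put

$$r=\frac{1+m+2u^2}{1-m},\qquad z=\frac{\|g\|^2}{\|d\|^2}=\frac{1+u^2}{(1-m)^2+t^2}\le1.$$

Direct substitution gives

$$a'=-ra,\qquad b'=b,\qquad w'=\beta w-b,\qquad\beta=\frac{r(1+r)}{(1-m)^2+t^2}.$$

Since $(r+1)(m+u^2)=(r-1)(1+u^2)$, the new state $\Phi(u,m,t)=(u',m',t')$ is

$$u'=\frac ur,\qquad m'=z\Big(1-\frac1r\Big),\qquad t'^2=\frac{\beta^2t^2+2\beta(m+u^2)+u^2}{r^2}.\tag{3.3}$$

**Lemma 3.1** *The model step has the following properties.*

(i) *The map $\Phi$ is continuous on $\mathcal R$, and its values satisfy all inequalities in (3.2) strictly.*

(ii) *There are absolute constants $s_*>0$ and $\chi_*<1$ such that $s'\le\chi_*s$ whenever the state is in $\mathcal R$ and $s\le s_*$.*

(iii) *Every point of $\mathcal R$ other than $(0,0,0)$ has an iterate under $\Phi$, of order at least one, with $t>1/2$.*

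*Proof* (i) On $\mathcal R$ we have

$$\frac{2u^2-u+0.9}{u+1.1}\le r\le199.$$

The quadratics $26u^2-20u+4$ and $3u^2-3.1u+1.8$ have no real zeros. Hence $r>7/13$ and $r>u/2$. So $\Phi$ is continuous and $u'<2$. Next,

$$t'\le\frac{(1+r)t}{(1-m)^2+t^2}+u'\le\frac{1+u^2}{(1-m)^2}+2\le2002.$$

To bound $m'$, note that $d+g=ma+(w+b)$ is orthogonal to $g$, and that $b^T(w+b)=-m$. If $m\ne0$, then $u>0$ and $\|d\|^2\ge1+u^2+m^2+m^2/u^2$. That is,

$$z\le\frac{u^2}{u^2+m^2}.\tag{3.4}$$

If $m\le1/2$, then $r\le19$ and $m'\le18/19<0.95$. If $m>1/2$, then $m'\le z\le16/17<0.95$.

Finally, $m'<0$ requires $m+u^2<0$. In that case (3.4) gives

$$\frac{|m'|}{u'}=\frac{2z|m+u^2|}{u(1-m)}\le\frac{2u|m|}{u^2+m^2}\le1.$$

Thus $m'\ge-u'$ in all cases.

(ii) For any $s$ we have $a'=a-\alpha v$ and $v'=a'+(\beta+\alpha\theta)v$, where $\beta+\alpha\theta=-\alpha b^Tw/\|d\|^2$. Therefore $a'\wedge v'=(\beta+\alpha\theta)\,a\wedge v$, and

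$$s'=\chi s,\qquad\chi=\frac{\alpha|b^Tw|\,a^Tv}{\|d\|^2\,a'^Tv'}.$$

At $s=0$ we have $\alpha a^Tv=1+r$ and $a'^Tv'=r^2(1-m')\ge c$, which gives $\chi=|m'|/(r(1-m'))$. By (3.3) this expression is nondecreasing in $z$ for fixed $r$. Taking $z=1$, we obtain $\chi\le|1-1/r|\le198/199$. The assertion follows by continuity and compactness.

(iii) Suppose that an orbit has $t_j\le1/2$ for all $j\ge1$. If $r_j<1$ for all $j$, then $u_j$ increases to a limit $u_\infty>0$. This forces $r_j\to1$, and then $m_j\to0$ by (3.3). But now the definition of $r$ gives $r_j\to1+2u_\infty^2$, a contradiction.

Hence $r_j\ge1$ for some $j$. At all later indices, $m_j\ge0$ and $r_j\ge1+2u_j^2$. It follows that $u_j\to0$, $m_j\to0$, $r_j\to1$ and $\liminf\beta_j\ge8/5$. Since the orbit does not start at the origin, (3.3) shows that eventually $t_j>0$ and $t_{j+1}\ge\frac32t_j$. This is again a contradiction. □

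From now on the subscript $k$ refers to the pair $(g_k,d_k)$ of Algorithm 2.1, and Assumptions 3.1 and 3.2 are in force.

**Lemma 3.2** *Algorithm 2.1 is well defined, all its states lie in $\mathcal R$, and*

$$(u_{k+1},m_{k+1},t_{k+1})=\Phi(u_k,m_k,t_k)+O(\eta).\tag{3.5}$$

*The numbers $\alpha_k$, $\beta_{k+1}$ and $\|a_{k+1}\|/\|a_k\|$ differ by $O(\eta)$ from the model values $\alpha$, $\beta$ and $r$ at $s=0$, and so lie in $[c,C]$. Moreover, $|\theta_{k+1}|\le C$ and $\|g_k\|\le\|d_k\|\le C\|a_k\|$.*

*Proof* Initially $m_0=s_0=0$ and $t_0=u_0\le1$. Suppose that the $k$th state is in $\mathcal R$ and $s_k\le s_*$. Then $\|v_k\|\ge\|a_k\|/20$ and $\|d_k\|\le C\|a_k\|$.

By (3.1), all difference quotients of $\alpha\mapsto g(x_k+\alpha d_k)^Td_k$ equal $\|v_k\|^2(1+O(\eta))$. Hence $f$ is strongly convex on the ray, and every long step satisfies

$$\alpha_k=\frac{2\|g_k\|^2}{\|v_k\|^2}(1+O(\eta)),\qquad y_k=-\alpha_kv_k+O(\eta\|a_k\|).$$

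Thus $(g_{k+1},d_{k+1})$ is within $O(\eta\|a_k\|)$ of the result of the model step. By Lemma 3.1(ii), $s_{k+1}\le\chi_*s_k+C\eta$, and so $s_{k+1}\le C\eta/(1-\chi_*)$ by induction.

Removing from $v_k$ its component orthogonal to $a_k$ preserves (2.2) and the state, and it changes $d_k$ by $O(\eta\|a_k\|)$. This proves (3.5) and the stated estimates. For small $\eta$, Lemma 3.1(i) puts the new state in $\mathcal R$, and $s_{k+1}\le s_*$. □

On each affine space $x+V$ the function $f$ is strongly convex, with curvature between $1-\eta$ and $1+\eta$. Let $\bar x_k$ be its minimizer on $x_k+V$, and let

$$K_k=f(x_k)-f(\bar x_k)$$

be the height of $x_k$ above the valley floor. Then $K_k=\frac12\|a_k\|^2(1+O(\eta))$ and $\|x_k-\bar x_k\|\le C\sqrt{K_k}$.

**Lemma 3.3** *For all $k\ge0$,*

$$b_{k+1}=b_k+O(M\sqrt{K_k}),\qquad w_{k+1}=\beta_{k+1}w_k-b_k+O(M\sqrt{K_k}),\tag{3.6}$$

$$K_{k+1}-K_k=-\alpha_kb_k^Tw_k-\rho_k\alpha_k\|g_k\|^2+O(MK_k).\tag{3.7}$$

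*Proof* The relations (3.6) follow from (3.1), (1.2) and Lemma 3.2. Since $\bar x_k+\alpha_kw_k\in x_{k+1}+V$ and $\bar x_{k+1}-\alpha_kw_k\in x_k+V$, we have

$$f(\bar x_{k+1})-f(\bar x_{k+1}-\alpha_kw_k)\le f(\bar x_{k+1})-f(\bar x_k)\le f(\bar x_k+\alpha_kw_k)-f(\bar x_k).$$

The two segments involved are parallel to $w_k$ and lie within $C\sqrt{K_k}$ of $x_k$. On them $Qg=b_k+O(M\sqrt{K_k})$. Both outer terms therefore equal $\alpha_kb_k^Tw_k+O(MK_k)$, and (3.7) follows from (2.1). □

We call an index $k$ *fast* if $t_k\ge1/4$. At a fast index the motion along the valley is comparable to the motion across it, however small $b_k$ is.

**Lemma 3.4** *There are an absolute integer $\ell$ and an index $k_0\le\infty$ such that*

$$K_k\le CK_0e^{-c\rho k}\quad\text{for all }k\le k_0.\tag{3.8}$$

*If $k_0$ is finite, the first fast index lies in $[k_0,k_0+\ell]$, and every fast index is followed by another within $\ell$ steps.*

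*Proof* At the state $(0,0,0)$ we have $r=1$ and $\beta=2$. By Lemma 3.2 there is an absolute $\tau\in(0,1/4)$ such that, for small $\eta$,

$$u_k+t_k<\tau\quad\text{implies}\quad\beta_{k+1}K_k/K_{k+1}\ge7/4.$$

Let $k_0$ be the first index with $u_k+t_k\ge\tau$.

The set $\{(u,m,t)\in\mathcal R:u+t\ge\tau\}$ is compact and contains all fast states. By Lemma 3.1(iii) and continuity, there is an $\ell$ such that each of its points has an iterate of order between $1$ and $\ell$ with $t>1/2$. For small $\eta$, (3.5) and the uniform continuity of $\Phi$ make the corresponding index of the algorithm fast. This proves the last assertion.

For (3.8), put $p_k=-b_k^Tw_k/K_k$, so that $|p_k|\le C$. If $k<k_0$ and $p_k\ge0$, then (3.6) gives $p_{k+1}\ge\frac74p_k-C_1M$ with an absolute constant $C_1$. Once $p_k\ge4C_1M$, the sequence therefore grows by a factor of at least $3/2$ at each step up to $k_0$. Consequently,

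$$\sum_{i<k}\max(p_i,0)\le C+4C_1Mk,\qquad k\le k_0.$$

By (3.7), $K_{i+1}\le K_i\exp\big(C\max(p_i,0)+CM-c\rho\big)$. Multiplying these inequalities and using $M\le\eta\rho$ gives (3.8). □

The next lemma is the source of the acceleration. The slope along the valley either turns $w_k$ downhill or changes the height $K_k$, and one quantity records both effects.

**Lemma 3.5** *For a fast index $k$ let*

$$H_k=-\sqrt{K_k}\,\frac{b_k^Tw_k}{\|w_k\|}.$$

*If $k<k'$ are consecutive fast indices, then*

$$H_{k'}-H_k\ge c\|b_k\|^2-C(\rho^2+M)K_k.\tag{3.9}$$

*Proof* By homogeneity we may take $K_k=1$. Since $k'-k\le\ell$, we have $K_j\in[c,C]$ for $k\le j\le k'$. Put $b=b_k$ and define

$$\tilde w_k=w_k,\qquad\tilde w_{j+1}=\beta_{j+1}\tilde w_j-b.$$

By (3.6), $b_j=b+O(M)$ and $w_j=\tilde w_j+O(M)$ in this range.

Let $h(p)=-b^Tp/\|p\|$, with $h(0)=0$, and let $h_j=h(\tilde w_j)$. Wherever $p\ne\xi b$,

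$$\frac{d}{d\xi}h(p-\xi b)=\frac{\|b\wedge p\|^2}{\|p-\xi b\|^3}\ge0.$$

If $b\ne0$ and this line passes through the origin, then $h$ jumps upward there. Taking $p=\beta_{j+1}\tilde w_j$ and $0\le\xi\le1$, we get $h_{j+1}\ge h_j$. For $j=k$ we have $\|p\|\ge c$, $\|p-\xi b\|\le C$ and $\|b\wedge p\|^2=\|p\|^2(\|b\|^2-h_k^2)$. Hence

$$h_{k+1}-h_k\ge c(\|b\|^2-h_k^2).\tag{3.10}$$

Since $M\le\rho$, (3.7) gives $K_{j+1}-K_j=\alpha_jh_j\|\tilde w_j\|+O(\rho)$. Therefore

$$h_j\big(\sqrt{K_{j+1}}-\sqrt{K_j}\big)\ge c\,h_j^2\|\tilde w_j\|-C\rho\|b\|.\tag{3.11}$$

Now sum the identity

$$h_{j+1}\sqrt{K_{j+1}}-h_j\sqrt{K_j}=(h_{j+1}-h_j)\sqrt{K_{j+1}}+h_j\big(\sqrt{K_{j+1}}-\sqrt{K_j}\big)$$

over $k\le j<k'$. We apply (3.10) and (3.11), and discard the nonnegative terms with $j>k$. This gives

$$h_{k'}\sqrt{K_{k'}}-H_k\ge c\|b\|^2-C\rho\|b\|.$$

Because $k'$ is fast, $\|w_{k'}\|\ge c$, and so $H_{k'}=h_{k'}\sqrt{K_{k'}}+O(M)$. Young's inequality applied to $\rho\|b\|$ completes the proof. □

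**Theorem 3.1** *There are absolute constants $\eta,c,C>0$ such that, under Assumptions 3.1 and 3.2, every sequence generated by Algorithm 2.1 has the following properties.*

(i) *With $k_1=\lceil C\rho^{-1}\log(L/M)\rceil$,*

$$\sum_{k\ge k_1}\|Qg_k\|^2\le C\Big(\rho L+\frac M\rho\Big)(f(x_0)-f^*).\tag{3.12}$$

(ii) *If in addition $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le M$, then for all $k\ge0$,*

$$f(x_k)-f^*\le\frac{CL}{\mu}\exp\Big(-\frac{c\mu k}{\rho L+M/\rho}\Big)(f(x_0)-f^*).\tag{3.13}$$

*Proof* Let $L=1$ and $E_k=f(x_k)-f^*$. By (2.1) and Lemma 3.2, $E_k-E_{k+1}\ge c\rho K_k$. Thus

$$\sum_{k\ge j}K_k\le CE_j/\rho.\tag{3.14}$$

By (3.1), $f^*\le f(x_k-b_k/M)\le f(x_k)-\|b_k\|^2/(2M)$. Hence $\|b_k\|^2\le2ME_k$. Since $K_k\le E_k$, we also have $|H_k|\le\sqrt{2M}\,E_k$ at fast indices.

Let $j\ge k_0$. At most $\ell$ indices $k\ge j$ precede the next fast index, and they contribute at most $CME_j$ to $\sum_{k\ge j}\|b_k\|^2$. If $k\le i<k'$, where $k$ and $k'$ are consecutive fast indices, then $\|b_i\|^2\le2\|b_k\|^2+CM^2K_k$ by (3.6). Summing (3.9) and using (3.14), we obtain

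$$\sum_{k\ge j}\|b_k\|^2\le C\Big(M+\sqrt M+\frac{\rho^2+M}{\rho}\Big)E_j\le C\Big(\rho+\frac M\rho\Big)E_j.\tag{3.15}$$

(i) By (3.8) and $\|b_k\|^2\le CK_k$, the indices $k_1\le k<k_0$ contribute at most $CME_0/\rho$. The remaining indices are covered by (3.15).

(ii) Put $\Gamma=(\rho+M/\rho)/\mu$, so that $\Gamma\ge1/\rho$. We have $Pg(\bar x_k)=0$ and $Qg(\bar x_k)=b_k+O(M\sqrt{K_k})$. The hypothesis at $\bar x_k$ gives

$$E_k\le K_k+(\|b_k\|^2+CM^2K_k)/\mu.$$

By (3.14) and (3.15), $\sum_{k\ge j}E_k\le C\Gamma E_j$ for every $j\ge k_0$. As $E_k$ is decreasing, it is at least halved in every $\lceil2C\Gamma\rceil$ steps after $k_0$.

For $k\le k_0$, the hypothesis at $x_k$ and (3.8) give

$$E_k\le CK_k/\mu\le C\mu^{-1}e^{-ck/\Gamma}E_0.$$

Together these estimates prove (3.13). □

**Remark 3.1** If $M/L\le\eta^2$, the choice $\rho=\sqrt{M/L}$ is admissible. Then (3.12) yields an iterate with $\|Qg_k\|\le\varepsilon$ within the number of iterations in (1.4). Under the hypothesis of (ii), $f-f^*$ is reduced by the factor $\varepsilon$ in

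$$O\left(\frac{\sqrt{LM}}{\mu}\log\frac{L}{\mu\varepsilon}\right)$$

iterations. For bounded $M/\mu$ this is $O(\sqrt\kappa\log(\kappa/\varepsilon))$, where $\kappa=L/\mu$. The result of [8] covers more functions and bounds the full gradient. Here the same dependence on $L$ comes from a monotone conjugate gradient method with no inner accelerated solver and no restart.

## 4 Convergence rate

We now allow eigenvalues anywhere between the two extremes. As in Akaike's study of steepest descent [13], we examine the normalized iteration.

**Assumption 4.1** The function $f$ is strongly convex and twice continuously differentiable, with minimizer $x^*$. The smallest eigenvalue $\mu$ and the largest eigenvalue $L$ of $A=\nabla^2f(x^*)$ are simple. We write $\kappa=L/\mu$.

**Theorem 4.1** *For every $\gamma>3/\sqrt2$ there is $\bar\rho>0$, depending only on $\gamma$, with the following property. Let Assumption 4.1 hold and let $\gamma\kappa^{-1/2}\le\rho\le\bar\rho$. Then there is an open set of starting points, with $x^*$ in its closure, from which TTRMIL with the longest steps satisfies*

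$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=\delta,\qquad1-\delta=\Big(\rho-\sqrt{\rho^2-4/\kappa}\Big)(1+O(\rho)).\tag{4.1}$$

*The factor $\delta$ depends only on $\rho$ and $\kappa$. In particular, for large $\kappa$ the choice $\rho=\frac52\kappa^{-1/2}$ gives $\delta=1-\kappa^{-1/2}+O(\kappa^{-1})$.*

*Proof* Let $L=1$. Use an orthonormal eigenbasis of $A$ whose first two vectors belong to $1$ and $\mu$. We normalize each pair $(g,d)$ so that the first coordinate of $g$ is $1$, by a positive scaling and, if necessary, a reflection of that coordinate.

*Step 1: a quadratic in two variables.* By (2.2), a normalized pair has the form

$$g=(1,-u),\qquad d=(-v,w),\qquad v=1-\xi u,\qquad w=\xi+u,$$

with scalars $u$ and $\xi$. The longest step and the next normalized pair are given by

$$\alpha=\frac{2(1-\rho)(1+u^2)}{v^2+\mu w^2},\qquad u'=\frac{u-\alpha\mu w}{\alpha v-1},\qquad\xi'=\frac{\alpha(1-\mu)vw}{(1+u^2)(1+\xi^2)},\tag{4.2}$$

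provided that $\alpha v>1$. Put $u=\rho U$ and $\mu=\nu\rho^2$, so that $0<\nu\le\gamma^{-2}<2/9$. Then $\alpha v-1=1+2\rho(\xi U-1)+O(\rho^2)$, and

$$U'=U+2\rho\big(U-\xi(U^2+\nu)\big)+O(\rho^2),\qquad\xi'=\frac{2(\xi+\rho U)}{1+\xi^2}(1+O(\rho)).\tag{4.3}$$

The map is rational in $(U,\xi,\nu,\rho)$. So these expansions hold together with their first derivatives in $(U,\xi)$, uniformly on bounded sets.

Consider the box $\mathcal B=[0.6,1.1]\times[0.99,1.01]$. For small $\rho$ we have on $\mathcal B$

$$0<\partial_UU'\le1-\rho/3,\qquad|\partial_\xi U'|\le3\rho,\qquad|\partial_U\xi'|\le C\rho,\qquad|\partial_\xi\xi'|\le0.02.$$

The expression $U-\xi(U^2+\nu)$ exceeds $0.01$ at $U=0.6$ and is below $-0.09$ at $U=1.1$. Also $|\xi'-1|<0.01$ on $\mathcal B$. Hence (4.3) maps $\mathcal B$ into itself, and it is a contraction in the norm $\max(|U|,20|\xi|)$. Its fixed point satisfies

$$\xi=1+O(\rho),\qquad U=U_*+O(\rho),\qquad U_*=\tfrac12\big(1+\sqrt{1-4\nu}\big).$$

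The difference $U_*-2/3$ has a positive lower bound that depends only on $\gamma$.

Let $\delta=\alpha v-1$ at the fixed point. By (4.2) and $U_*(1-U_*)=\nu$,

$$1-\delta=\frac{\alpha\mu w}{u}=2\rho(1-U_*)(1+O(\rho)),\tag{4.4}$$

which is the value in (4.1).

The algorithm starts with $\xi_0=0$. Choose $U_0=0.85$. By (4.3), $\xi_1\ge\rho$. As long as $0<\xi<0.99$ and $U\in[0.6,1.1]$, we have $1.005\,\xi\le\xi'\le1.01$. Thus $\xi$ enters $[0.99,1.01]$ within $O(\log(1/\rho))$ steps, during which $U$ changes by $O(\rho\log(1/\rho))$. For small $\rho$ this orbit enters $\mathcal B$ and converges to the fixed point.

*Step 2: a quadratic in $n$ variables.* As coordinates of a normalized pair we take $u$, $\xi$ and the remaining eigencomponents of $g$ and $d$. The first coordinate of $d$ is determined by (2.2). The remaining components enter $\alpha,\beta,\theta,u',\xi'$ only at second order.

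At the fixed point of Step 1 the Jacobian is therefore block diagonal. It consists of the planar block and one block $N_\lambda/\delta$ for each eigenvalue $\lambda\in(\mu,1)$, where

$$N_\lambda=\begin{pmatrix}1&\alpha\lambda\\-1&\beta_\lambda-\alpha\lambda\end{pmatrix},\qquad\beta_\lambda=\beta+\alpha\theta\lambda=\det N_\lambda.$$

A real $2\times2$ matrix has spectral radius less than $\delta$ exactly when its trace $T$ and determinant $D$ lie in the open triangle

$$D<\delta^2,\qquad\delta|T|<\delta^2+D.\tag{4.5}$$

The matrix $N_\mu$ has the eigenvector $(-u,w)^T$ with eigenvalue $\delta$. This gives $\beta_\mu=\delta(1-u/w)$, so its other eigenvalue is

$$1-u/w=1-\rho U_*+O(\rho^2).$$

By (4.4) and $U_*>2/3$, this number lies in $(0,\delta)$ for small $\rho$. Similarly, $N_1$ has the eigenvector $(1,-v)^T$ with eigenvalue $-\delta$, and its other eigenvalue is $-\xi u/v=O(\rho)$.

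Thus $N_\mu$ and $N_1$ correspond to relative interior points of two different sides of the triangle (4.5). The trace and determinant of $N_\lambda$ are affine in $\lambda$. Hence every $\lambda\in(\mu,1)$ gives a point inside the triangle. The full Jacobian has spectral radius less than one, so in a suitable norm the normalized map is a contraction on every sufficiently small ball around the fixed point.

*Step 3: the general case.* By convexity, the segment $[x_k,x_{k+1}]$ lies in the level set $\{f\le f(x_k)\}$. As $f(x_k)\to f^*$, Taylor's theorem gives

$$\alpha_k=\frac{2(1-\rho)\|g_k\|^2}{d_k^T(A+o(1))d_k},\qquad y_k=\alpha_k(A+o(1))d_k.$$

So near the orbit of Step 1, the normalized step differs uniformly by $o(1)$ from that of the quadratic.

Choose the ball of Step 2 so small that the gradient ratio of the quadratic step is bounded below one on it. Take $x_0$ close to $x^*$, with the direction of $g_0$ close to that of $(1,-0.85\rho,0,\dots,0)$. Since $g$ is a local homeomorphism at $x^*$, these points form an open set with $x^*$ in its closure.

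Their normalized orbits enter the ball after finitely many steps and remain there. Then $g_k\to0$, the perturbations tend to zero, and the normalized pairs converge to the fixed point. Finally, $x_k-x^*=A^{-1}g_k+o(\|g_k\|)$, and $A$ commutes with the reflection. This proves (4.1). □

**Remark 4.1** For a quadratic in two variables and small $\rho\ge3\kappa^{-1/2}$, (4.1) gives $1-\delta\le C/(\rho\kappa)$ from starting points with $\|Qg_0\|\le\|Pg_0\|$. Also, a longest step on a strongly convex quadratic leaves at least the fraction $(1-2\rho)^2$ of $f-f^*$. Hence, when $M=\mu$ and $\rho$ is small, the order $\rho\kappa+1/\rho$ of the time scale in (3.13) cannot be improved.

## 5 Comparison with the TTMRMIL method

When $u=m=0$, (3.3) reduces to $t'=2t/(1+t^2)$. Thus TTRMIL doubles a small component of the direction along the valley, until the direction makes an angle of about $45^\circ$ with the floor. The extra term in $\beta^{MRMIL}$ cancels this doubling.

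**Theorem 5.1** *There is an absolute constant $\zeta\in(0,1/4)$ with the following property. Let $f(x)=\frac12x^T\mathrm{diag}(1,1/\kappa)\,x$, with $\kappa\ge\zeta^{-3}$, and let $0<\rho\le\zeta^3$. If $g_0=(a_0,b_0)\ne0$ and $\zeta|a_0|/2\le|b_0|\le\zeta|a_0|$, then TTMRMIL with the longest steps satisfies*

$$f(x_k)\ge\tfrac12(1-4/\kappa)^{2k}f(x_0),\qquad k\ge0.\tag{5.1}$$

*Proof* Write $g_k=(a_k,b_k)$, $d_k=-(\phi_ka_k,\psi_kb_k)$ and $u_k=|b_k/a_k|$. Then $\phi_0=\psi_0=1$. We show by induction that

$$0<u_k\le\zeta,\qquad1/2\le\psi_k\le3,\qquad\text{and}\quad|\phi_k-2|\le\zeta\ \text{ if }k\ge1.\tag{5.2}$$

Under (5.2), the longest step satisfies

$$\alpha_k\phi_k=2(1-\rho)\frac{1+\psi_ku_k^2/\phi_k}{1+\psi_k^2u_k^2/(\kappa\phi_k^2)}=2+\frac{2\psi_ku_k^2}{\phi_k}+O(\zeta^3).$$

Moreover,

$$a_{k+1}=(1-\alpha_k\phi_k)a_k,\qquad b_{k+1}=(1-\alpha_k\psi_k/\kappa)b_k,\qquad0<\alpha_k\psi_k\le4.\tag{5.3}$$

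Let $\zeta$ be small. If $u_k\ge\zeta/2$, then $|a_{k+1}|\ge|a_k|$. Otherwise $|a_{k+1}|\ge|a_k|/2$. In both cases $0<u_{k+1}\le\zeta$.

Since $a_{k+1}=-a_k(1+O(\zeta^2))$, formulas (1.1) and (1.2) give

$$\beta_{k+1}^{MRMIL}=\frac{2-\phi_k}{\phi_k^2}+O(\zeta^2),\qquad\theta_{k+1}=-\frac1{\phi_k}+O(\zeta^2).$$

The two coordinates of (1.2) now read

$$\phi_{k+1}=1-\frac{2-\phi_k}{\phi_k}+\frac2{\phi_k}+O(\zeta^2)=2+O(\zeta^2),\qquad\psi_{k+1}=1+\frac{(2-\phi_k)\psi_k}{\phi_k^2}+O(\zeta^2).$$

Thus $\psi_1=2+O(\zeta^2)$, and $\psi_{k+1}=1+O(\zeta)$ for $k\ge1$. This proves (5.2).

By (5.3), $|b_k|\ge(1-4/\kappa)^k|b_0|$. Since $f(x_k)=\frac12(a_k^2+\kappa b_k^2)$ and $\kappa b_0^2\ge a_0^2$, we obtain (5.1). □

On these problems, for large $\kappa$ and $\rho=\kappa^{-1/2}$, TTRMIL reduces $f$ by a factor $\varepsilon\le1/4$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations, by Theorem 3.1. From the same point and with the same line search, TTMRMIL needs $\Omega(\kappa\log(1/\varepsilon))$ iterations.

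The constants in Theorem 3.1 come from compactness arguments, and we have neither estimated them nor tested the step rule numerically. We also leave open whether long steps accelerate TTRMIL on every strongly convex quadratic from every starting point.
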